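# The Limits of SUM-Shrinkage Schemes for Monitoring Large-Scale Gaussian Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SUM-shrinkage scheme, introduced by Liu, Zhang and Mei, raises an alarm when a sum of transformed local statistics is large. We determine how far such schemes can be improved by changing both the transformations and the local statistics. We consider $K\to\infty$ independent $N(0,1)$ streams, an unknown subset of which shifts to a known mean $\mu$. The false alarm constraint $\gamma$ and the shift satisfy $\log\gamma=K^{\zeta+o(1)}$ and $K^{-\xi}\le\mu^2\le1$, where $\zeta>0$ and $\zeta+\xi<1$. A scheme is judged by the largest ratio, over the number of affected streams, of its delay to the best centralized delay.

Under Lorden's criterion, the best ratio has order $\mu^{-2}\log K$ for increasing functions of the local CUSUM statistics. It has order $\mu^{-1}\sqrt{\log K}$ for sums of monotone time-invariant local statistics, whose windows may be as long as $e^{\sqrt{\log\gamma}}$. Under Pollak's criterion, the best ratio for time-invariant sums, monotone or not, is asymptotic to $\frac12\log(1/\mu)$ when $\mu\to0$. A bounded ratio under Lorden's criterion is attained by sensors that share a clock and, for fixed $\mu$, by a non-monotone time-invariant scheme.

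## 1. Introduction

When many data streams are monitored online, it is convenient to let each sensor process its own data and to let a fusion center add up the results. Mei [15] proposed to add the local CUSUM statistics. Liu, Zhang and Mei [12] turned this into a general methodology, in which the designer chooses a local statistic and a shrinkage transformation for each stream. They argued that when such schemes are inefficient, the cause is a poor way of combining the local procedures and not local processing itself. For a fixed number $K$ of streams, they proved first-order optimality of thresholded CUSUM schemes under the worst-case criterion of Lorden [14]. See also Zhang and Mei [19].

Later work gave stronger guarantees to procedures that are not sums of local statistics. For fixed $K$, Fellouris and Sokolov [4] proved second-order optimality of several rules that maximize over a common change-point, including a rule of Xie and Siegmund [18]. For large $K$, see Chen, Wang and Samworth [3], Gong, Kipnis and Xie [5], and the review of Halme and Koivunen [6].

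The closest work to ours is Chan [2]. For a fixed shift and $\log\gamma\sim K^\zeta$, he found the optimal delay under the conditional criterion of Pollak [16]. He also showed that a suitably tuned sum of transformed CUSUM statistics attains it in the range where it is logarithmic in $K$, provided that the change comes after a warm-up period. The lower bounds in [2] and [12] apply to all stopping rules, so they cannot measure the cost of the sum structure.

The aim of this article is to measure that cost when the local statistics may be chosen freely. The table gives the order of the best achievable delay ratio in the Gaussian regime (1). The classes are defined in Sections 2 and 3.

| Class of schemes | Lorden's criterion | Pollak's criterion |
|---|---|---|
| Increasing functions of the local CUSUM statistics | $\mu^{-2}\log K$ | $\mu^{-2}\log K$ |
| Monotone time-invariant sums | $\mu^{-1}\sqrt{\log K}$ | $\log(e/\mu)$ |
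| All time-invariant sums | $1$, if $\mu$ is fixed | $\log(e/\mu)$ |
| All sums | $1$ | $1$ |

Thus, under the criterion used in [12], monotone time-invariant statistics can reduce the loss of the CUSUM schemes to its square root and no further. The loss is unbounded even for $\mu=1$. For fixed $\mu$ it disappears if monotonicity is dropped, although the problem is one-sided.

Our lower bounds rest on a linearization lemma. It replaces arbitrary local statistics, with no moment assumptions, by a single score function of controlled $L^2$ norm. The clipping in its proof is borrowed from the least favorable distributions of Huber [9]. The lower bound under Lorden's criterion quantifies the inertia of control charts, studied for particular charts by Woodall and Mahmoud [17].

Section 2 formulates the problem. Section 3 treats monotone local statistics, and Section 4 treats arbitrary ones. All proofs are in Section 5.

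## 2. The Class of SUM-Shrinkage Schemes

The observations $X_{k,n}$, $1\le k\le K$, $n\ge1$, are independent. Under $\mathbf P^{(\infty)}$ all are $N(0,1)$. Under $\mathbf P^{(\nu,A)}$ those with $k\in A$ and $n\ge\nu$ are $N(\mu,1)$, where $\mu>0$ is known. Every stopping time $T$ under consideration must satisfy the false alarm constraint $\mathbf E^{(\infty)}T\ge\gamma$. Put $L=\log\gamma$. Throughout, $K\to\infty$ and
$$
L=K^{\zeta+o(1)},\qquad K^{-\xi}\le\mu^2\le1,\qquad \zeta>0,\quad \xi\ge0,\quad \zeta+\xi<1. \tag{1}
$$
This is the regime of [2], with $\mu\le1$ either fixed or tending to zero. Inequalities are asserted for large $K$, and $\asymp$ means equality up to constant factors.

A *SUM scheme* is a stopping time
$$
T=\inf\{n\ge1:G_n\ge a\},\qquad G_n=\sum_{k=1}^K H_{k,n},
$$
where $H_{k,n}$ is any real measurable function of $X_{k,1},\dots,X_{k,n}$. The shrinkage transformation is absorbed into $H_{k,n}$, which may depend on $K$, $\gamma$ and $\mu$.

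The scheme is *time-invariant* if there are an integer $w\le e^{\sqrt L}$ and functions $h_k$ such that
$$
H_{k,n}=h_k(X_{k,n},X_{k,n-1},\dots,X_{k,n-w+1})\qquad\text{for all }n\ge w.
$$
The start-up for $n<w$ is unrestricted, and $w$ may exceed every power of $K$. A time-invariant scheme is *monotone* if each $h_k$ is nondecreasing in every argument. Monotone recursions with unbounded memory are covered by Corollary 3.1.

Let $\mathcal F_n$ be generated by the data up to time $n$. When at least $m$ streams are affected, the delays of Lorden and Pollak are
$$
\overline D_m(T)=\max_{|A|\ge m}\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbf E^{(\nu,A)}\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big],
$$
$$
D_m(T)=\max_{|A|\ge m}\sup_{\nu\ge1}\mathbf E^{(\nu,A)}\big[T-\nu+1\mid T\ge\nu\big].
$$
Thus $1\le D_m\le\overline D_m$. Let $d_m$ be the infimum of $\overline D_m$ over all stopping times, including those that know $m$ and see all raw data. The *delay ratios* are
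$$
\overline\rho(T)=\max_{1\le m\le K}\frac{\overline D_m(T)}{d_m},\qquad \rho(T)=\max_{1\le m\le K}\frac{D_m(T)}{d_m}.
$$

### 2.1 The Centralized Benchmark

Define
$$
x_m=\frac{2KL}{m^2},\qquad t_m=\frac{x_m}{\mu^2},\qquad s_m=1+\frac{\log(1+x_m)+L/m}{\mu^2}.
$$

**Proposition 2.1.** *Under (1), uniformly in $m$, we have $d_m\asymp s_m$ and*
$$
(1-o(1))\max\Big\{1,\frac{\log(1+2x_m)}{2\mu^2}\Big\}\le d_m\le1+\Big(1+\frac2L\Big)t_m. \tag{2}
$$
*The same holds if $d_m$ is defined with $D_m$ in place of $\overline D_m$.*

Rates of this form are familiar from [2] and from Liu, Gao and Samworth [11]. We include a proof because we need uniformity in $m$ and $\mu$. By the last sentence of the proposition, our results do not depend on which criterion defines the benchmark.

Put $m_*=\lceil\sqrt{2KL}/\mu\rceil$. Then $m_*=o(K)$ and $d_{m_*}\le3$. A change in $m_*$ streams can therefore be detected almost at once.

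## 3. A First Case: Monotone Local Statistics

### 3.1 The Proposed Scheme

Let
$$
W_{k,n}=\max_{0\le j\le\min(n,K)}\ \sum_{i=n-j+1}^n\big(\mu X_{k,i}-\mu^2/2\big),\qquad U_n=\sum_{k=1}^K(W_{k,n}-\log K)^+.
$$
Apart from the window limit $K$, the statistic $U_n$ is the soft-thresholding statistic of [12].

We add a second soft-thresholding term with a short window $j$. Put $\theta=\mu\sqrt j$ and $\lambda=\min\{\theta/2,\,e^{\theta^2/16}\sqrt{L/K}\}$, and let $Z_{k,n}=j^{-1/2}\sum_{i=n-j+1}^nX_{k,i}$. Define
$$
V_n^{(j)}=\lambda\sum_{k=1}^K\Big[(Z_{k,n}-\theta/2)^+-\mathbf E^{(\infty)}(Z_{k,n}-\theta/2)^+\Big]
$$
for $n\ge j$, and $V_n^{(j)}=0$ for $n<j$. With $R=\mu^{-1}\sqrt{\log K}$, our scheme is
$$
T_{\rm two}=\inf\{n\ge1:V_n^{(\lceil R\rceil)}+U_n\ge6L\}.
$$
It is monotone and time-invariant.

### 3.2 Asymptotic Optimality Theory

The first theorem is a trade-off between sparse and dense changes.

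**Theorem 3.1.** *Assume (1). There is $c_0=c_0(\zeta,\xi)>0$ such that, uniformly over monotone time-invariant SUM schemes $T$ and over $\sqrt K\le m\le m_*$,*
$$
D_m(T)\le c_0\,\frac{\log K}{\mu^2}\quad\Longrightarrow\quad\overline D_{m_*}(T)\ge(1-o(1))\,\frac{\log(1+x_m)}{\mu^2}.
$$

Balancing the two sides gives the exact order of the loss.

**Theorem 3.2.** *Under (1), the infimum of $\overline\rho(T)$ over monotone time-invariant SUM schemes has order $\mu^{-1}\sqrt{\log K}$. The scheme $T_{\rm two}$ attains this order.*

**Corollary 3.1.** *Assume (1). Suppose that $H_{k,n}=h_k(Y_{k,n})$ and $Y_{k,n}=f_k(Y_{k,n-1},X_{k,n})$. Here the state space is a subset of some $\mathbb R^d$ with the coordinatewise order, $Y_{k,0}$ is its least element, and $f_k$ and $h_k$ are nondecreasing in all arguments. Then $\overline\rho(T)\ge\rho(T)\ge c\,\mu^{-1}\sqrt{\log K}$, where $c=c(\zeta,\xi)>0$.*

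For comparison, call $T$ a *CUSUM fusion scheme* if it stops when a nondecreasing function of the $K$ current CUSUM statistics reaches a threshold. These statistics are tuned to $\mu$ and have no window limit. The MAX and SUM schemes and the four thresholding schemes of [12, Section 3] are of this type.

**Theorem 3.3.** *Under (1), the infima of $\rho(T)$ and $\overline\rho(T)$ over CUSUM fusion schemes both have order $\mu^{-2}\log K$.*

Two consequences deserve comment. First, fix $\mu$ and take $m\approx K^{-r}\sqrt{KL}$ with $r>0$ small. Then $d_m\asymp r\log K$. By Theorem 3.1, a monotone time-invariant scheme that is nearly optimal for this $m$ needs order $\log K$ steps, in the worst case, for a change that a centralized rule detects in at most three.

Second, Corollary 3.1 covers CUSUM statistics with any positive reference values, banks of such statistics, and Shiryaev–Roberts statistics started at zero, each followed by any nondecreasing transformation. In particular it covers the sum in [2]. If early changes are counted, no choice of monotone recursion or transformation gives a bounded delay ratio.

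## 4. A Second Case: Arbitrary Local Statistics

### 4.1 The Conditional Delay

Pollak's criterion averages over the pre-change data, and a different scheme is then appropriate. Put $\varepsilon=\sqrt{L/K}$ and
$$
S_{k,n}=\log\big(1+\varepsilon e^{W_{k,n}/4}\big),\qquad S_n=\sum_{k=1}^K\big(S_{k,n}-\mathbf E^{(\infty)}S_{k,n}\big).
$$
This is a variant of the detectability score in [2].

We combine it with a linear filter; see Apley and Chin [1] for optimized linear filters on one stream. Let $J=\lceil4\mu^{-2}\log(e/\mu)\rceil$, $\sigma^2=\sum_{j\le J}1/j$ and $z=\sqrt{2L}$. For fixed $0<\eta<1/20$, define
$$
Y_n=\frac1{\sigma\sqrt K}\sum_{k=1}^K\sum_{j=1}^{\min(n,J)}\frac{X_{k,n+1-j}}{\sqrt j},\qquad
T_{\rm lin}=\inf\Big\{n\ge1:Y_n+\frac{\eta z}{5L}S_n\ge(1+2\eta)z\Big\}.
$$

**Theorem 4.1.** *Under (1), the infimum of $\rho(T)$ over all time-invariant SUM schemes has order $\log(e/\mu)$. If $\mu\to0$, it equals*
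$$
\Big(\frac12+o(1)\Big)\log\frac1\mu .
$$
*Both statements also hold for the infimum over the monotone schemes $T_{\rm lin}$, $0<\eta<1/20$.*

### 4.2 Two Schemes with Bounded Worst-Case Ratio

Sensors that share a clock can test one window length at a time. We use a geometric grid of lengths, as in Lai [10]. Let $j(n)$ be the largest power of two that divides $n$ and is at most $1000s_1$, and put
$$
T_{\rm clock}=\inf\{n\ge1:V_n^{(j(n))}\ge3L\}.
$$
Each sensor stores $O(\log K)$ partial sums.

Without a clock, a sensor can use its past to weight the sign of its newest observation:
$$
M_n=\sum_{k=1}^K\operatorname{sign}(X_{k,n})\min\{1,\varepsilon e^{W_{k,n-1}/4}\},\qquad
T_{\rm sign}=\inf\{n\ge1:M_n+U_n\ge7L\}.
$$
No history can make the conditional mean of $M_n$ negative. This scheme is time-invariant but not monotone.

**Theorem 4.2.** *Under (1), both schemes satisfy the false alarm constraint, and:*

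*(i) $\overline\rho(T_{\rm clock})=O(1)$;*

*(ii) if $\mu$ is fixed, then $\overline\rho(T_{\rm sign})=O(1)$.*

We leave one case open. For non-monotone time-invariant schemes with $\mu\to0$, our results only place the best $\overline\rho$ between the orders $\log(e/\mu)$ and $\mu^{-1}\sqrt{\log K}$. We also note that the two-sided statistic of [12, Section 4] is not monotone. Its window-limited versions fall under Theorem 4.1 but not under Theorem 3.2.

## 5. Proofs of the Theorems

### 5.1 Preliminary Bounds and the Benchmark

We use two elementary facts.

* **(F1)** If $\mathbf P^{(\infty)}(G_n\ge a)\le1/(2\gamma)$ for all $n$, then $\mathbf E^{(\infty)}T\ge\sum_{n\ge0}(1-n/(2\gamma))^+\ge\gamma$.
* **(F2)** Suppose that, from every history, $G$ reaches $a$ within $n$ post-change steps with probability at least $\beta$. Then, by considering successive blocks, Lorden's delay is at most $n/\beta$.

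Under $\mathbf P^{(\infty)}$, the martingale maximal inequality gives $\mathbf P(W_{k,n}\ge y)\le e^{-y}$. Hence $\mathbf Ee^{sW_{k,n}}\le1/(1-s)$ for $0<s<1$.

After $n\le K$ post-change steps, put $u=n\mu^2$. The $W$ statistic of an affected stream is at least its post-change log-likelihood ratio. That ratio is $N(u/2,u)$, so it is below $u/4$ with probability at most $e^{-u/32}$. For $m$ affected streams and any history, a union bound gives
$$
\mathbf P(\text{fewer than }m/2\text{ of them have }W\ge u/4)\le2^me^{-mu/64}. \tag{3}
$$

**Lemma 5.1.** *In the post-change statements below, at least $m$ streams are affected.*

*(a) Each of the events $V_n^{(j)}\ge3L$ and $V_n^{(j)}\le-3L$ has $\mathbf P^{(\infty)}$-probability at most $e^{-2L}$. If $j\ge500s_m$ and the whole window is post-change, then $V_n^{(j)}\ge6L$ with probability at least $1-e^{-L}$.*

*(b) $\mathbf P^{(\infty)}(U_n\ge3L)\le e^{1-3L/2}$. After $n_m=\lceil4\mu^{-2}(\log K+9L/m)\rceil$ post-change steps, from any history, $U\ge9L$ with probability at least $1-e^{-L}$. This also holds without the window limit.*

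*(c) Each of the events $S_n\ge5L$ and $S_n\le-5L$ has $\mathbf P^{(\infty)}$-probability at most $e^{-2L}$. There is a constant $C_\eta$ such that, if $x_m\ge\eta$ and $C_\eta s_m\le n\le K$, then $S\ge10L/\eta$ after $n$ post-change steps with probability at least $1-2e^{-L}$.*

Since $V$ and $S$ are nondecreasing in the data, their lower-tail bounds also hold under every $\mathbf P^{(\nu,A)}$.

**Proof.** We use $e^x\le1+x+x^2e^{x^+}/2$.

(a) For $Z\sim N(0,1)$ and $Y=(Z-\theta/2)^+$,
$$
\mathbf E\,Y^2e^{\lambda Y}=\frac{e^{-\theta^2/8}}{\sqrt{2\pi}}\int_0^\infty y^2e^{(\lambda-\theta/2)y-y^2/2}\,dy\le\tfrac12e^{-\theta^2/8}.
$$
Hence $\log\mathbf Ee^{\pm\lambda(Y-\mathbf EY)}\le L/(4K)$, and the first claim follows from Markov's inequality.

For an affected stream, $Y$ is a 1-Lipschitz function of a standard normal variable, and its mean has increased by exactly $\theta/2$. Gaussian concentration gives
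$$
\mathbf Ee^{-V}\le\exp(L/4-m\lambda\theta/2+m\lambda^2/2)\le\exp(L/4-m\lambda\theta/4).
$$
It suffices to have $m\lambda\theta\ge30L$, that is, $\theta^2\ge60L/m$ and $\theta^2e^{\theta^2/8}\ge450x_m$. The latter holds if $\theta^2\ge8\log(1+57x_m)$. Both conditions follow from $j\ge500s_m$.

(b) The tail bound on $W$ gives $\mathbf E^{(\infty)}e^{(W-\log K)^+/2}\le1+1/K$, which proves the first claim. With $u=n_m\mu^2$, the post-change log-likelihood ratios of $m$ affected streams sum to at least $mu/4\ge m\log K+9L$, except with probability $e^{-mu/32}\le e^{-L}$. Here $n_m\le K$ by (1).

(c) Under $\mathbf P^{(\infty)}$,
$$
\mathbf E\,S_{k,n}^2e^{S_{k,n}}\le\varepsilon^2\,\mathbf E\,e^{W/2}(1+e^{W/4})\le6L/K.
$$
Thus $\mathbf Ee^{\pm S_n}\le e^{3L}$, and the same holds for the sum over any subset of streams. This proves the first claim.

For the second, single out $m$ affected streams and apply the lower-tail bound to the others. By (3) and $\mathbf E^{(\infty)}S_{k,n}\le2\varepsilon$,
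$$
S\ge\tfrac m2\log(1+\varepsilon e^{u/16})-2m\varepsilon-5L
$$
except with probability $2^me^{-mu/64}+e^{-2L}$. Also $m\varepsilon=L\sqrt{2/x_m}\le L\sqrt{2/\eta}$.

Put $C=10/\eta+5+2\sqrt{2/\eta}$ and $y=2CL/m$. We need $\varepsilon e^{u/16}\ge e^y-1$. Since $e^y-1\le ye^y$ and $y/\varepsilon=C\sqrt{2x_m}$, it suffices that $u/16\ge y+\log(C\sqrt{2x_m})$. For $x_m\ge\eta$ and $C_\eta$ large, this and $2^me^{-mu/64}\le e^{-L}$ both follow from $u\ge C_\eta\{\log(1+x_m)+L/m\}$. ∎

**Proof of Theorem 4.2(i) and Proposition 2.1.** Lemma 5.1(a) and (F1) give the false alarm constraint for $T_{\rm clock}$. Let $j$ be the least power of two with $j\ge500s_m$. This length is used at all times $n\equiv j\pmod{2j}$, on disjoint windows. The first such window that is wholly post-change ends within $3j$ steps. It and each later one gives an alarm with probability at least $1/2$. Hence $d_m\le\overline D_m(T_{\rm clock})\le5j=O(s_m)$.

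For the upper bound in (2), apply CUSUM with threshold $L$ to the stream $K^{-1/2}\sum_kX_{k,n}$, tuned to the shift $\vartheta=m\mu/\sqrt K$. It satisfies the false alarm constraint [14]. The mean overshoot of a random walk with step $Z$ and positive drift is at most $\mathbf EZ^2/\mathbf EZ$ [13]. By Wald's identity, the delay is therefore at most $1+(2L+4)/\vartheta^2=1+(1+2/L)t_m$.

For the lower bounds, let $T$ satisfy the false alarm constraint, and fix $\eta\in(0,1)$. For $1\le n\le K$ there is $\nu$ with $\mathbf P^{(\infty)}(T<\nu+n\mid T\ge\nu)\le n/\gamma$, since otherwise $\mathbf E^{(\infty)}T<\gamma$; this argument is from [10]. Let $Q$ be an alternative law for these $n$ steps, with likelihood ratio $\mathcal L$. Then
$$
Q(T<\nu+n\mid T\ge\nu)\le ne^{-\eta L/2}+Q\big(\log\mathcal L>(1-\eta/2)L\big).
$$
If $Q$ is a mixture over sets of size $m$ and the last term tends to zero, then $D_m(T)\ge(1-o(1))(n+1)$. Write $u=n\mu^2$.

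For a fixed set $A$ of size $m$, $\log\mathcal L\sim N(mu/2,mu)$. We may thus take any $u\le2(1-\eta)L/m$. Since $\eta$ is arbitrary, $D_m(T)\ge(2-o(1))L/(m\mu^2)$.

Next let $A$ be uniform among sets of size $m$. Let $Z\in\mathbb R^K$ be the vector of standardized sums over the $n$ steps, and put $v_A=\mathbf 1_A-(m/K)\mathbf 1$. Then $\mathcal L=\mathcal L_1\mathcal L_2$, where
$$
\mathcal L_1=\exp\Big(\frac{m\sqrt u}{K}\langle\mathbf 1,Z\rangle-\frac{um^2}{2K}\Big),\qquad
\mathcal L_2=\operatorname*{avg}_A\exp\Big(\sqrt u\langle v_A,Z\rangle-\frac u2|v_A|^2\Big).
$$
Under $Q$, $\log\mathcal L_1\sim N(um^2/(2K),um^2/K)$. A hypergeometric moment generating function is at most the corresponding binomial one [8], so
$$
\mathbf E_Q\mathcal L_2=\operatorname*{avg}_{A,A'}e^{u(|A\cap A'|-m^2/K)}\le\exp\Big(\frac{m^2}K(e^u-1-u)\Big).
$$
If $u\le\frac12(1-\eta)\log(1+2x_m)$, then $um^2/K\le2L$ and
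$$
\frac{m^2}K\Big(e^u-1-\frac u2\Big)\le\frac{m^2}{4K}(e^{2u}-1)\le(1-\eta)L.
$$
The inequalities of Chebyshev and Markov now give $Q(\log\mathcal L>(1-\eta/2)L)\to0$. This proves (2). The two lower bounds give $d_m\asymp s_m$, and Theorem 4.2(i) follows. ∎

### 5.2 The Linearization Lemma

**Lemma 5.2.** *Let $P=P_1\otimes\dots\otimes P_K$, and let $h_k$ be a real random variable on the $k$-th factor. Suppose that $0<\eta<1/4$, $0<y\le\eta^2K/2$ and $P(\sum h_k\ge a)\le e^{-y}$. Then there are random variables $r_k$, each a nondecreasing function of $h_k$, with*
$$
|r_k|\le\eta,\qquad\mathbf E_Pr_k=0,\qquad\sum_k\mathbf E_Pr_k^2\le2y,
$$
*and with the following property. If a product probability $Q=\bigotimes_k\ell_kP_k$ satisfies $|\ell_k-1|\le\eta$ and $\sum_k\mathbf E_Qr_k\le2(1-4\eta)y$, then $Q(\sum h_k\ge a)\le8e^{-\eta^2y/5}$.*

**Proof.** Add independent centered normal noise to each $h_k$, with the same law under $P$ and $Q$, and call the result $Y_k$. Let $\mathcal A=\{\sum Y_k\ge a\}$. If the noise variance is small enough, then $P(\mathcal A)\le2e^{-y}$. For every $Q$ we have $Q(\sum h_k\ge a)\le2Q(\mathcal A)$.

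*Step 1: the scores.* Let $\psi(x)=\max\{-\eta,\min\{x,\eta\}\}$. Each $Y_k$ has a bounded positive density. So for $t>0$ there is a unique $c_k(t)$, continuous in $t$, for which $C_k=\psi(t(Y_k-c_k(t)))$ has $P$-mean zero.

As $t\to\infty$, $\mathbf E_PC_k^2\to\eta^2$. As $t\to0$, the mean-zero condition forces $tc_k(t)\to0$, so $\mathbf E_PC_k^2\to0$. We may therefore choose $t$ with
$$
v:=\sum_k\mathbf E_PC_k^2=2(1-3\eta)y.
$$
Let $r_k$ be the average of $C_k$ over the noise. It is nondecreasing in $h_k$ and satisfies the three displayed conditions. Moreover $\mathbf E_Qr_k=\mathbf E_QC_k$.

*Step 2: a law under which alarms remain rare.* Let $P'=\bigotimes_k(1+C_k)P_k$, on the space that includes the noise. Taylor's formula gives
$$
\sum_k\log\mathbf E_P(1+C_k)^{1+\eta}\le\frac{\eta(1+\eta)v}{2(1-\eta)}\le\eta(1-\eta)y.
$$
By Hölder's inequality,
$$
P'(\mathcal A)\le\big\{(2e^{-y})^\eta e^{\eta(1-\eta)y}\big\}^{1/(1+\eta)}\le2e^{-\eta^2y/2}.
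$$

*Step 3: comparison.* Let $E_k=t(Y_k-c_k(t))-C_k$ be the part removed by clipping. Where $E_k>0$, we have $1+C_k=1+\eta\ge\ell_k$. Where $E_k<0$, we have $1+C_k=1-\eta\le\ell_k$. Hence $E_k$ is stochastically larger under $P'$ than under $Q$. By independence, so is $\sum E_k$.

Write $\mathcal A=\{\sum C_k+\sum E_k\ge a'\}$ and put $b=v-\eta y$. Then
$$
\begin{aligned}
Q(\mathcal A)&\le Q\Big(\sum C_k>b\Big)+P'\Big(\sum E_k\ge a'-b\Big)\\
&\le Q\Big(\sum C_k>b\Big)+P'\Big(\sum C_k<b\Big)+P'(\mathcal A).
\end{aligned}
$$
The mean of $\sum C_k$ is at most $b-\eta y$ under $Q$ and equals $b+\eta y$ under $P'$. Under both laws its variance is at most $(1+\eta)v\le2y$. Bernstein's inequality bounds each of the first two terms by $e^{-\eta^2y/5}$. ∎

We now fix notation for the lower bounds. Let $0<\eta<1/20$ and
$$
\delta=\frac{1-\zeta-\xi}3,\qquad B=K^{\delta/3},\qquad N=\lfloor2c_0\mu^{-2}\log K\rfloor.
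$$
Then $2m_*/K\le K^{-\delta}$ and $N\le K$. Let $\Phi$ be the standard normal distribution function. Choose $c_0=c_0(\zeta,\xi)$ so small that
$$
1-\Phi\Big(\frac{\log B-u/2}{\sqrt u}\Big)\le K^{-10}\qquad\text{for }0<u\le N\mu^2. \tag{4}
$$

Let $T$ be a time-invariant SUM scheme. Enlarging the window, we may take $w=\lfloor e^{\sqrt L}\rfloor\ge2N$. In what follows, a plain $\mathbf E$ is expectation for the standard Gaussian law on $\mathbb R^w$, and densities are relative to that law. Coordinate $j$ is the $j$-th most recent observation.

For a set $I$ of coordinates, put $\Lambda_I=\prod_{j\in I}e^{\mu X_j-\mu^2/2}$, and write $\Lambda_n=\Lambda_{\{1,\dots,n\}}$. By (4),
$$
\mathbf E[\Lambda_I;\Lambda_I>B]\le K^{-10}\qquad\text{if }|I|\le N. \tag{5}
$$

Under $\mathbf P^{(\infty)}$ the variables $G_w,G_{2w},\dots$ are iid, so the false alarm constraint forces $\mathbf P^{(\infty)}(G_w\ge a)\le w/\gamma$. Apply Lemma 5.2 with $y=\log(\gamma/w)=(1-o(1))L$. Regard the $r_k$ as functions on the same space $\mathbb R^w$, and set
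$$
r=\sum_kr_k,\qquad\varphi(I)=\mathbf E[r\Lambda_I],\qquad\varphi(n)=\mathbf E[r\Lambda_n].
$$
Then
$$
\mathbf Er=0,\qquad\mathbf Er^2\le2KL,\qquad|r|\le K. \tag{6}
$$

Call a probability density $\ell$ *admissible* if $\mathbf E(|\ell-1|-\eta/2)^+=O(K^{-10})$. Clipping $\ell-1$ at $\pm\eta/2$ and recentering gives a density that is within $\eta$ of 1 and within $O(K^{-10})$ of $\ell$ in $L^1$. So if the $K$ windows at a time $n\ge w$ are iid with admissible density $\ell$, Lemma 5.2 yields
$$
\mathbf E[r\ell]\le2(1-5\eta)L\quad\Longrightarrow\quad\Pr(G_n\ge a)=O(K^{-9}). \tag{7}
$$

There is a positive multiple $\nu_0$ of $w$ with $\mathbf P^{(\infty)}(T>\nu_0\mid T>\nu_0-w)\ge1/2$, since otherwise $\mathbf E^{(\infty)}T\le2w<\gamma$. Let $Q$ be any law that agrees with $\mathbf P^{(\infty)}$ up to time $\nu_0$ and makes the later data independent of $\mathcal F_{\nu_0}$. For $n\ge1$, $G_{\nu_0+n}$ is independent of $\{T>\nu_0-w\}$. Hence
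$$
Q(T=\nu_0+n\mid T>\nu_0)\le2Q(G_{\nu_0+n}\ge a). \tag{8}
$$

**Lemma 5.3.** *Let $\sqrt K\le m\le m_*$ and $p=(1+\eta)m/K$. If $D_m(T)\le N-1$, then $p\varphi(n)>2(1-5\eta)L$ for some $n\le D_m(T)+1$.*

**Proof.** Let the change occur at time $\nu_0+1$, and put each stream in $A$ independently with probability $p$. Then $|A|\ge m$ with probability at least $1/2$. Given such an $A$ and $T>\nu_0$, Markov's inequality gives $T-\nu_0\le D_m(T)+1$ with probability at least $1/N$. By (8), $\Pr(G_{\nu_0+n}\ge a)\ge1/(4N^2)$ for some $n\le D_m(T)+1$.

At that time the windows are iid with density $1+p(\Lambda_n-1)$. It is admissible by (5), because $pB\to0$. The claim follows from (7). ∎

### 5.3 Proofs for Section 3

We use Harris's inequality [7]: under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance.

**Proof of Theorem 3.1.** Since $T$ is monotone, $r$ is nondecreasing, and so $\varphi(I)$ is nondecreasing in $I$. We first show that $r$ responds to old observations. We then lower those observations slightly to postpone the alarm.

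Let $p=(1+\eta)m/K$. Lemma 5.3 gives $n'\le N$ with $p\varphi(n')>2(1-5\eta)L$. Let $n_0\ge0$ be the largest integer with $e^{\mu^2n_0}-1\le(1-7\eta)^2x_m$. By (6) and the Cauchy–Schwarz inequality,
$$
p\varphi(n_0)\le p\sqrt{2KL(e^{\mu^2n_0}-1)}\le2(1-6\eta)L.
$$
Thus $n_0<n'$ and $\varphi(n')-\varphi(n_0)\ge2\eta L/p$.

Let $I_0=\{n_0+1,\dots,n'\}$ and $\Delta=\mathbf E[r(\Lambda_{I_0}-1)\mid X_1,\dots,X_{n_0}]$. Monotonicity gives $0\le\Delta\le2K$. By (5),
$$
\varphi(n')-\varphi(n_0)=\mathbf E[\Lambda_{n_0}\Delta]\le B\,\mathbf E\Delta+2K^{-9}=B\varphi(I_0)+2K^{-9}.
$$
Consequently
$$
\varphi(I_0)\ge\frac{\eta L}{pB}. \tag{9}
$$

For a block of $n'$ observations with likelihood ratio $\Lambda$, define
$$
g=1-\frac\eta{8B}\big(\min\{\Lambda,B\}-\mathbf E\min\{\Lambda,B\}\big).
$$
This is a nonincreasing probability density with $|g-1|\le\eta/8$. Define a law $Q$ in three independent stages.

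1. Up to time $\nu_0$, the data follow $\mathbf P^{(\infty)}$.
2. The next $n'$ observations of each stream have density $g$, independently across streams.
3. At time $\nu=\nu_0+n'+1$, each stream changes independently with probability $p_*=(1+\eta)m_*/K$.

During stage 2, the window density $\ell$ is a marginal of $g$. It is admissible and nonincreasing, so $\mathbf E[r\ell]\le0$ by Harris's inequality.

At time $\nu-1+n$ with $1\le n\le n_0$, the window density is $\ell=g\,(1-p_*+p_*\Lambda_n)$. Here $g$ acts on the coordinates $I=\{n+1,\dots,n+n'\}$, and $I\supseteq I_0$. This density is admissible by (5).

Harris's inequality for the product law with density $\Lambda_n$ gives $\mathbf E[rg\Lambda_n]\le\varphi(n)\le2L/p$. By (5) and (9),
$$
\mathbf E[rg]\le-\frac\eta{8B}\varphi(I)+K^{-9}\le-\frac{\eta^2L}{8pB^2}+K^{-9}.
$$
Since $p_*B^2\le K^{-\delta/3}\to0$, we obtain
$$
\mathbf E[r\ell]\le\frac Lp\Big(2p_*-\frac{(1-p_*)\eta^2}{8B^2}\Big)+K^{-9}\le K^{-9}.
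$$

By (7) and (8), $Q(T<\nu+n_0\mid T>\nu_0)=O(NK^{-9})$. Also $Q(|A|\ge m_*)\to1$. On $\mathcal F_{\nu-1}$, the law $Q$ is absolutely continuous with respect to $\mathbf P^{(\infty)}$. Given $\mathcal F_{\nu-1}$ and $A$, the future follows $\mathbf P^{(\nu,A)}$. Therefore
$$
\overline D_{m_*}(T)\ge(1-o(1))(n_0+1)\ge(1-o(1))(1-7\eta)^2\,\frac{\log(1+x_m)}{\mu^2}.
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.2.** For the lower bound, let $x=e^{\mu\sqrt{\log K}}-1$ and $m=\lceil\sqrt{2KL/x}\rceil$. Since $\mu^2\le x\le K^{o(1)}$, we have $\sqrt K\le m\le m_*$ and $L/m=o(\log(1+x_m))$. Hence $\mu^{-2}\log(1+x_m)\sim R$ and $d_m\asymp R$.

If $D_m(T)>c_0R^2$, the ratio at $m$ is at least a constant times $R$. Otherwise Theorem 3.1 and $d_{m_*}\le3$ give the same conclusion at $m_*$.

For the upper bound, Lemma 5.1 and (F1) show that $T_{\rm two}$ satisfies the false alarm constraint. If $\lceil R\rceil\ge500s_m$, then Lemma 5.1(a) and (F2) give $\overline D_m\le2\lceil R\rceil$.

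Otherwise $R<500s_m$. After $n_m\ge\lceil R\rceil$ post-change steps, the window of $V$ contains no pre-change data. From any history, $U\ge9L$ and $V>-3L$ then hold with probability at least $1/2$. Thus $\overline D_m\le2n_m=O(R^2+s_m)=O(Rs_m)$. ∎

**Proof of Corollary 3.1.** Let $w=K^3$. Define $\widetilde T$ by running each recursion from its least state on the last $\min(n,w)$ observations only. This scheme is monotone and time-invariant. It satisfies the false alarm constraint because $\widetilde T\ge T$.

If $D_1(T)>w/2$, the claim follows from $d_1=O(K)$. Otherwise, when the change occurs at time 1 in at least $m$ streams, $T\le2D_m(T)\le w$ with probability at least $1/2$. From any history, and for the next $w$ steps, the statistics of $\widetilde T$ dominate those of a freshly started copy of $T$. So (F2) gives $\overline D_m(\widetilde T)\le4D_m(T)$ for all $m$. Now apply Theorem 3.2 to $\widetilde T$. ∎

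**Proof of Theorem 3.3.** In this proof $W$ has no window limit. By Lemma 5.1(b), the scheme that stops when $U_n\ge3L$ satisfies the false alarm constraint and has $\overline D_m\le2n_m=O(R^2s_m)$.

For the lower bound, let $\mathcal U$ be the alarm region of a CUSUM fusion scheme, and let $\mathbf W_n=(W_{1,n},\dots,W_{K,n})$. Restarting the statistics every $n$ steps can only lower them. Hence $\mathbf P^{(\infty)}(\mathbf W_n\in\mathcal U)\le n/\gamma$.

Under $Q$, let each stream change at time 1 independently with probability $K^{-\delta}$. Put $b=\log B$ and $n'=\lceil4b/\mu^2\rceil$. Let $Z_n$ be the log-likelihood ratio walk of one stream, and $Z_n^*=\max_{0\le i\le n}Z_i$. Then $W_{k,n}$ has the law of $Z_n^*$. For $0\le y\le b$ and $n\le N$,
$$
\mathbf P^{(\infty)}(Z^*_{n+n'}\le y)\le\mathbf P^{(\infty)}(Z_n<-b)+\mathbf P^{(\infty)}(Z_n^*\le y)\big\{1-\mathbf P^{(\infty)}(Z_{n'}>2b)\big\}.
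$$
The first term is at most $K^{-10}$ by (4). Next, $\mathbf P^{(\infty)}(Z_{n'}>2b)=K^{-2\delta/3+o(1)}\ge2K^{-\delta}$. Finally, Sparre Andersen's formula for a symmetric continuous walk gives $\mathbf P^{(\infty)}(Z_n^*\le y)\ge\binom{2n}n4^{-n}\ge1/(2K)$. It follows that
$$
\mathbf P^{(\infty)}(W_{k,n+n'}\le y)\le(1-K^{-\delta})\mathbf P^{(\infty)}(W_{k,n}\le y)\le Q(W_{k,n}\le y).
$$

Thus $\min\{W_{k,n},b\}$ under $Q$ is stochastically smaller than $W_{k,n+n'}$ under $\mathbf P^{(\infty)}$. By Lévy's maximal inequality and (4), $Q(W_{k,n}>b)\le2K^{-10}$. The streams are independent and $\mathcal U$ is an increasing set, so
$$
Q(\mathbf W_n\in\mathcal U)\le(n+n')/\gamma+2K^{-9}.
$$
Hence $Q(T\le N)\to0$, while $Q(|A|\ge m_*)\to1$. Therefore $D_{m_*}(T)\ge(1-o(1))N$, which completes the proof since $d_{m_*}\le3$. ∎

### 5.4 Proofs for Section 4

**Proof of Theorem 4.1.** *Lower bound.* We always have $\rho(T)\ge1/d_{m_*}\ge1/3$. By passing to subsequences, it therefore suffices to treat $\mu\to0$. Put $\rho=\max\{1,\rho(T)\}$. We may assume that $\rho\le\log(1/\mu)$. Let $n_0=\lceil\rho/\eta^2\rceil$ and $N'=\lfloor\eta/\mu^2\rfloor\le N-1$, so that $\log(N'/n_0)\sim2\log(1/\mu)$.

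The differences $\Lambda_n-\Lambda_{n-1}$ are orthogonal. For $n\le N'$ their squared norms are $e^{\mu^2(n-1)}(e^{\mu^2}-1)\le\mu^2e^\eta$. Bessel's inequality and (6) give
$$
\sum_{n=1}^{N'}\{\varphi(n)-\varphi(n-1)\}^2\le2KL\mu^2e^\eta.
$$
Taking a running maximum does not enlarge increments. Hence
$$
F(n)=\frac{\max_{0\le i\le n}\varphi(i)}{\sqrt{2KL\mu^2e^\eta}}\qquad\text{satisfies}\qquad F(0)=0,\quad\sum_{n=1}^{N'}\{F(n)-F(n-1)\}^2\le1. \tag{10}
$$

For $n_0\le n\le N'$, let $m$ be the least integer with $t_m\le(1-\eta)n/\rho$. Then $\sqrt K\le m\le m_*$ and $t_m\ge(1-2\eta)n/\rho$. By (2), $D_m(T)+1\le\rho d_m+1\le n$. Lemma 5.3 now gives
$$
F(n)\ge\frac{1-5\eta}{(1+\eta)e^{\eta/2}}\sqrt{t_m}\ge(1-9\eta)\sqrt{n/\rho}.
$$

Let $b_n=\max\{n,n_0\}^{-1/2}$. By (10), the Cauchy–Schwarz inequality and summation by parts,
$$
\begin{aligned}
\sqrt{1+\log(N'/n_0)}&\ge\sum_{n=1}^{N'}b_n\{F(n)-F(n-1)\}\\
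&\ge\sum_{n=n_0}^{N'-1}F(n)(b_n-b_{n+1})\ge\frac{1-9\eta}{\sqrt\rho}\sum_{n=n_0}^{N'-1}\frac1{2(n+1)}.
\end{aligned}
$$
Thus $\rho\ge(1-9\eta)^2(\frac12-o(1))\log(1/\mu)$, and $\eta$ is arbitrary.

*Upper bound.* Under $\mathbf P^{(\infty)}$, $Y_n$ is centered normal with variance at most 1. By Lemma 5.1(c), the statistic of $T_{\rm lin}$ reaches its threshold at a given time with probability at most $e^{-(1+\eta)^2L}+e^{-2L}\le1/(2\gamma)$. So (F1) applies. The scheme has window $K$. Also $\sigma^2\le3\log(e/\mu)$, and $\sigma^2\sim2\log(1/\mu)$ if $\mu\to0$.

For each $m$ we choose $n\le K$ such that, for all $\nu$ and all $|A|\ge m$,
$$
\mathbf P^{(\nu,A)}(G_{\nu+n-1}<a)\le3e^{-\eta^2L}. \tag{11}
$$

If $x_m\le\eta$, take $n=\lceil(1+(1+4\eta)\sigma\sqrt{t_m}/2)^2\rceil$, which is at most $J$. The mean of $Y_{\nu+n-1}$ is at least $2z(\sqrt n-1)/(\sigma\sqrt{t_m})\ge(1+4\eta)z$. The normal tail bound and the lower-tail bound for $S$ give (11). By (2), $d_m\ge(1-o(1))(1-\eta)\max\{1,t_m\}$, so
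$$
\frac n{d_m}\le(1+o(1))\,\frac{1+\{1+(1+4\eta)\sigma/2\}^2}{1-\eta}. \tag{12}
$$

If $x_m>\eta$, take $n=\lceil C_\eta s_m\rceil$. By Lemma 5.1(c), the $S$ term is at least $2z$ except with probability $2e^{-L}$. Also $Y\ge-z/2$ except with probability $e^{-L/4}$. This gives (11), with $n/d_m=O_\eta(1)$. The same argument with $m=1$ and $n=K$ involves only post-change data. So by (F2), the expected remaining time to an alarm is at most $2K$ from any history.

It remains to condition on $T\ge\nu$. Harris's inequality, applied to two decreasing events, gives
$$
\mathbf P^{(\infty)}(T\ge\nu)\ge\Big(1-\frac K{2\gamma}\Big)\mathbf P^{(\infty)}(T>\nu-K).
$$
The variable $G_{\nu+n-1}$ is independent of $\{T>\nu-K\}$. Conditioning on $T\ge\nu$ therefore at most doubles the probability in (11). Thus $D_m(T_{\rm lin})\le n+12Ke^{-\eta^2L}=n+o(1)$.

For fixed $\eta$, (12) now gives $\rho(T_{\rm lin})=O(\log(e/\mu))$. If $\mu\to0$, it gives the constant $(1+4\eta)^2/(2(1-\eta))$, which tends to $1/2$ as $\eta\to0$. ∎

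**Proof of Theorem 4.2(ii).** Write $g_k=\min\{1,\varepsilon e^{W_{k,n-1}/4}\}$. Under $\mathbf P^{(\infty)}$,
$$
\mathbf E^{(\infty)}e^{M_n}=\prod_k\mathbf E^{(\infty)}\cosh g_k\le\prod_k\big(1+\mathbf E^{(\infty)}g_k^2\big)\le e^{2L}.
$$
So $\mathbf P^{(\infty)}(M_n\ge4L)\le e^{-2L}$. The false alarm constraint follows from Lemma 5.1(b) and (F1).

Let $n\ge\nu$, $\kappa=2\Phi(\mu)-1>0$ and $\Gamma=\sum_{k\in A}g_k$. Given $\mathcal F_{n-1}$, the unaffected streams make a symmetric contribution to $M_n$. The affected streams contribute mean $\kappa\Gamma$ and variance at most $\Gamma$. By Chebyshev's inequality,
$$
\mathbf P^{(\nu,A)}\big(M_n\ge\kappa\Gamma/2-L\mid\mathcal F_{n-1}\big)\ge\frac12-\frac1{2\kappa L}.
$$
On this event the threshold is reached if $\Gamma\ge16L/\kappa$ or $U_n\ge9L$. By (F2), it suffices to show that one of these holds with probability $1-o(1)$ after $O(s_m)$ post-change steps, from any history.

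If $m\ge32L/\kappa$, apply (3) at the first time when $u\ge C\{1+\log(1+x_m)\}$, with $C=C(\mu)$ large. At the next step, with probability $1-o(1)$,
$$
\Gamma\ge\tfrac12\min\Big\{m,\ L\sqrt{2/x_m}\,e^{u/16}\Big\}\ge16L/\kappa.
$$
Since $\mu$ is fixed, this takes $O(s_m)$ steps.

If $m<32L/\kappa$, then $\log(1+x_m)\asymp\log K$. Hence $n_m=O(s_m)$, and Lemma 5.1(b) applies. ∎
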